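# How Extreme Must the Alternatives Be? The Optimal Power of Monotone FWER Procedures with Bounded Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Karmakar, Heller and Rosset (2025) design powerful monotone procedures with strong control of the family-wise error rate. Their theory requires alternatives with arbitrarily large effects, and their efficient algorithm requires symmetry. We determine how much power can be gained by removing these two restrictions. We consider $K$ independent one-sided normal tests, a level $\alpha<1/e$, non-randomized monotone procedures, and the two-group objective with design effect $\theta$. When all effects are known to be at most $M$, we find the optimal expected number of true discoveries up to a factor depending only on $\alpha$, for all $K$ and $\theta\le M$, with and without symmetry. For fixed $\theta$ and $K\to\infty$ there is a sharp transition in $M$, at the effect size against which Šidák's test has power $\alpha$. Above the transition window, removing both restrictions gains asymptotically at most a factor $1+2\alpha+O(\alpha^2)$. Below it the gain is unbounded, and if also $M\to\infty$, a rule that reads a single test statistic is asymptotically optimal. With unbounded effects, symmetry costs at most a factor $1+2\alpha+O(\alpha^2)$ for every $K$. With bounded effects, its worst-case cost over $\theta$ and $M$ is $K^{2\sqrt2-2+o(1)}$.

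**Keywords:** Bounded alternatives; Monotone procedures; Sharp thresholds; Strong control; Two-group model.

## 1 Introduction

A procedure for testing $K$ hypotheses controls the family-wise error rate (FWER) at level $\alpha$ if, at every parameter value, it makes a false rejection with probability at most $\alpha$. This criterion charges the same for one false rejection as for a thousand. Maximizing the expected number of true discoveries under FWER control therefore rewards betting. A procedure that rejects everything when a coin with success probability $\alpha$ lands heads is valid, and when signals are many and weak it has far more expected discoveries than Bonferroni's method. A useful theory of optimal procedures has to exclude such bets.

One natural restriction is that the procedure be non-randomized and monotone, so that stronger evidence never removes a rejection. Heller, Krieger and Rosset (2023) found the optimal procedure of this kind for $K=2$. Karmakar, Heller and Rosset (2025), henceforth KHR, showed for general $K$ that the search reduces to consonant closed testing procedures. They proposed the bottom-up (BU) construction, which is efficient in the symmetric case, and recommended the two-group objective as a default. Li and Dong (2026) treat minimax regret for two hypotheses through the same reduction. Earlier optimality results of Lehmann, Romano and Shaffer (2005) use a stronger notion of monotonicity.

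The reduction to closed testing sends the effects of the false nulls to infinity. Heller et al. (2023, § 3.2) point out that their results do not follow when the plausible effects are bounded, and they leave that case aside. At the opposite end, one may drop monotonicity and impose FWER control only at a specified alternative. The problem is then linear, and symmetry entails no loss (Rosset et al. 2022). Dubey and Huo (2026) compute its solution for general $K$. To our knowledge, it has not been determined what a bound on the effects is worth to a monotone procedure, or what symmetry costs such a procedure.

We answer both questions for independent normal statistics and the two-group objective. In § 2 we formulate the problem and prove a finite-sample ceiling on power under the assumptions of KHR. It shows that monotonicity does exclude large bets there, and that symmetry costs at most a factor $1.113$ at $\alpha=0.05$. Our main results are in § 3. They give the optimal power under any bound on the effects, identify the critical bound, and show that symmetry can cost a factor of about $K^{0.83}$. In § 4 we present the argument behind the upper bounds, and in § 5 we discuss the implications. All proofs are in § S1.

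### 1.1 Extreme alternatives and symmetry: a short review

A *policy* is a Borel map $D:\mathbb R^K\to\{0,1\}^K$, where $D_k(x)=1$ means that the $k$th null hypothesis is rejected. Large statistics count as evidence against the null, which reverses the sign convention of KHR.

**Definition 1 (Monotonicity).** A policy is *monotone* if every $D_k$ is non-decreasing in every coordinate.

**Definition 2 (Symmetry).** A policy is *symmetric* if permuting the statistics permutes the decisions in the same way.

For a monotone policy and $S\subseteq[K]$, let
$$\phi_S(x_S)=\lim_{c\to\infty}\ \max_{k\in S}D_k(x_S,c\mathbf 1),\tag{1}$$
where all coordinates outside $S$ equal $c$. If $D$ controls the FWER for arbitrarily large effects, then $\phi_S$ is a level $\alpha$ test of the intersection of the nulls in $S$. These are the local tests from which KHR obtain a closed testing procedure that dominates $D$. When the effects are bounded, $\phi_S$ need not have level $\alpha$, and it can equal one identically.

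## 2 Problem formulation and the benchmark of unbounded effects

Let $\varphi$ and $\bar\Phi$ be the standard normal density and survival function, and let $z_t=\bar\Phi^{-1}(t)$. The following is assumed throughout.

**Assumption 1.** The level satisfies $0<\alpha<1/e$. The statistics $X_k\sim N(\mu_k,1)$ are independent, with $p$-values $p_k=\bar\Phi(X_k)$. We test $\mu_k=0$ against $0<\mu_k\le M$. The case $M=\infty$ allows all positive effects.

Let $V$ be the number of false rejections. Let $\mathcal D_M$ be the class of monotone policies with $\mathbb P_\mu(V>0)\le\alpha$ for all allowed $\mu$, and let $\mathcal D_M^{\rm sym}$ be its symmetric members. KHR optimize over $\mathcal D_\infty$, and their exchangeable BU procedures belong to $\mathcal D_\infty^{\rm sym}$.

The power objective is the two-group objective $\Pi_{mix}$ of KHR. For a finite design effect $0<\theta\le M$, let $h_1,\dots,h_K$ be independent Bernoulli$(1/2)$ variables and let $\mu_k=\theta h_k$. Probabilities and expectations without a subscript refer to this model. Put
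$$\Pi(D)=\mathbb E\sum_{k=1}^Kh_kD_k(X),\qquad \Pi_M=\sup_{D\in\mathcal D_M}\Pi(D),\qquad \Pi_M^{\rm sym}=\sup_{D\in\mathcal D_M^{\rm sym}}\Pi(D).$$
We write $g(x)=e^{\theta x-\theta^2/2}$ for the likelihood ratio. We write $G(t)=\bar\Phi(z_t-\theta)$ for the power of a single test at level $t$, with $G(t)=1$ for $t>1$. The function $G$ is concave.

### 2.1 A ceiling on power when effects are unbounded

Define
$$\kappa=\sum_{j\ge1}\frac{(j\alpha)^j}{j!}=\alpha+2\alpha^2+O(\alpha^3).$$
At $\alpha=0.05$ we have $\kappa/\alpha<1.113$. The next proposition limits every improvement that stays within the assumptions of KHR; see § S1.1 for the proof.

**Proposition 2.1.** Under Assumption 1, let $K\ge1$ and $D\in\mathcal D_\infty$.

1. For every allowed $\mu$ and every $j\ge1$, $\mathbb P_\mu(V\ge j)\le(j\alpha)^j/j!$. In particular, $\mathbb E_\mu V\le\kappa$.
2. $\Pi(D)\le\frac K2G(2\kappa/K)$. If instead $K_0<K$ true nulls are placed uniformly at random and the other means equal $\theta$, the true positive rate is at most $G(\kappa/(K_0+1))$.
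3. Some $\bar D\in\mathcal D_\infty^{\rm sym}$ satisfies $\Pi(\bar D)\ge(\alpha/\kappa)\Pi(D)$. Hence $\Pi_\infty\le(\kappa/\alpha)\Pi_\infty^{\rm sym}$.

Thus a policy in $\mathcal D_\infty$ nearly controls the expected number of false rejections, the criterion studied by Spjøtvoll (1972). Consider the low-power simulation of KHR, where $K=10$, $\alpha=0.05$ and Bonferroni's method has power $0.3$. There no policy in $\mathcal D_\infty$ has a true positive rate above $0.314$ with one randomly placed false null, or above $0.382$ with five.

**Remark 1 (The constant in part 1 is sharp).** Fix $j$, take $K$ large, and let $s=1-j/K$ and $\tau=ej\alpha s/K$. Reject hypothesis $k$ if $p_k\le\tau$ and all $p$-values are at most $s$. With $n$ true nulls the FWER is at most $n\tau s^{n-1}\le e\alpha(jn/K)e^{-jn/K}\le\alpha$. Under the complete null, the probability that $V\ge j$ tends to $e^{-j}\,\mathbb P\{\mathrm{Poisson}(ej\alpha)\ge j\}$ as $K\to\infty$. This limit is asymptotic to $(j\alpha)^j/j!$ as $\alpha\to0$.

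## 3 The optimal power when effects are bounded

Let $\alpha_K=1-(1-\alpha)^{1/K}$ be Šidák's level, let $u=z_{\alpha_K}$, and let $\delta=M-\theta$. The optimal power is governed by three quantities:
$$\beta=\bar\Phi(u-\theta),\qquad \eta=\bar\Phi(z_\alpha+\delta),\qquad \eta_{\rm sym}=K\,\bar\Phi(u+\delta).\tag{2}$$
The last two are zero when $M=\infty$. The first is the power of Šidák's test. The other two correspond to the policies
$$D_k^{\rm one}(x)=\mathbb I(x_1>M+z_\alpha),\qquad D_k^{\max}(x)=\mathbb I\Big(\max_i x_i>M+u\Big),\qquad k\in[K].\tag{3}$$
Each of these rejects everything on an event whose probability is at most $\alpha$ throughout $[0,M]^K$. Both are monotone, and the second is symmetric. A bound on the effects thus allows the data to serve as the coin in the bet of § 1. Our main theorem shows that, up to constants, it allows nothing more. See § S1.6 for the proof.

**Theorem 3.1.** Under Assumption 1 there is a constant $C$, depending only on $\alpha$, such that for all $K\ge1$, all finite $\theta>0$ and all $M\in[\theta,\infty]$,
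$$\tfrac17K(\beta+\eta)\le\Pi_M\le CK(\beta+\eta),$$
$$\tfrac17K(\beta+\eta_{\rm sym})\le\Pi_M^{\rm sym}\le CK(\beta+\eta_{\rm sym}).$$

When one of the two terms dominates, the constant can be made explicit. The following theorem is proved in § S1.7.

**Theorem 3.2.** Under Assumption 1, fix $\alpha$ and $\theta>0$, and let $K\to\infty$ with $M=M_K\in[\theta,\infty)$.

1. If $\eta/\beta\to\infty$ and $M\to\infty$, then $\Pi_M\sim\Pi(D^{\rm one})\sim K\eta/4$.
2. If $\eta_{\rm sym}/\beta\to\infty$ and $\delta\sqrt{\log K}\to\infty$, then $\Pi_M^{\rm sym}\sim\Pi(D^{\max})\sim K\eta_{\rm sym}/4$.
3. If $\eta/\beta\to0$, then $\limsup\Pi_M/\Pi_\infty^{\rm sym}\le\kappa/\alpha$. If $\eta_{\rm sym}/\beta\to0$, then $\limsup\Pi_M^{\rm sym}/\Pi_\infty^{\rm sym}\le\kappa/\alpha$.

**Remark 2 (Rejecting only small $p$-values).** The policies in (3) may reject hypotheses with $p_k>\alpha$. By Harris's inequality, multiplying $D_k$ by $\mathbb I(p_k\le\alpha)$ retains at least a fraction $\alpha$ of their power. So Theorem 3.1 still holds when such rejections are forbidden, with $\alpha/7$ in place of $1/7$.

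### 3.1 The critical bound on the effects

Let
$$M_c=u-z_\alpha.$$
This is the effect size against which Šidák's test has power exactly $\alpha$. It does not depend on $\theta$, and $\eta\le\beta$ holds exactly when $M\ge M_c$. At $\alpha=0.05$, $M_c$ is about $0.92$ for $K=10$ and $3.68$ for $K=10^6$. The two corollaries below are proved in § S1.8.

**Corollary 3.3.** Under Assumption 1, $\Pi_M/\Pi_\infty$ is bounded by a constant depending only on $\alpha$ whenever $M\ge M_c$. For fixed $\alpha$ and $\theta$, as $K\to\infty$:

1. If $(M-M_c)\sqrt{\log K}\to-\infty$, then $\Pi_M/\Pi_\infty\to\infty$.
2. If $(M-M_c)\sqrt{\log K}$ is bounded, then so is $\Pi_M/\Pi_\infty$.
3. If $(M-M_c)\sqrt{\log K}\to+\infty$, then $\limsup\Pi_M/\Pi_\infty^{\rm sym}\le\kappa/\alpha$.

For an example, take the bound $M=2$ mentioned by Heller et al. (2023), with $\theta=1$, $K=10^6$ and $\alpha=0.05$. By Proposition 2.1, every policy in $\mathcal D_\infty$ makes fewer than $8$ true discoveries on average. The policy $D^{\rm one}\in\mathcal D_2$ makes more than $1000$.

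### 3.2 The cost of symmetry

The objective and the constraints are invariant under relabeling of the hypotheses. Nevertheless, every symmetric policy can be far from optimal.

**Corollary 3.4.** Under Assumption 1, for fixed $\alpha$ and $K\to\infty$,
$$\sup_{0<\theta\le M}\ \frac{\Pi_M}{\Pi_M^{\rm sym}}=K^{2\sqrt2-2+o(1)}.$$
For fixed $\theta$ and $M=(\rho+o(1))\sqrt{2\log K}$, each quantity in the table equals $K^{a+o(1)}$, where $a$ is the listed exponent.

| Range of $\rho$ | $\Pi_M$ | $\Pi_M^{\rm sym}$ | $\Pi_M/\Pi_M^{\rm sym}$ |
|---|---|---|---|
| $0\le\rho\le\sqrt2-1$ | $1-\rho^2$ | $1-2\rho-\rho^2$ | $2\rho$ |
| $\sqrt2-1\le\rho\le1$ | $1-\rho^2$ | $0$ | $1-\rho^2$ |
| $\rho\ge1$ | $0$ | $0$ | $0$ |

The cost is unbounded even when $M>\theta$ is fixed. In that case $\eta$ is a positive constant, while $\beta$ and $\eta_{\rm sym}$ tend to zero.

## 4 Why no monotone policy does better

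In this section $M$ is finite. Let $\gamma_a$ be the law of independent $N(a,1)$ coordinates, in a dimension determined by the context. Let $Q=\frac12N(0,1)+\frac12N(\theta,1)$. All sets are Borel. A set is *increasing* if its indicator is non-decreasing in each coordinate, and *symmetric* if it is invariant under permutations. An increasing set $A\subseteq\mathbb R^n$ satisfies $Q^n(A)\le\gamma_\theta(A)$.

The first step replaces the local tests (1). It shows that many simultaneous false rejections are either very unlikely, or about as rare as some increasing event whose probability is at most about $\alpha$ when all effects equal $M$.

**Lemma 4.1.** Let $D\in\mathcal D_M$, let $m\ge4$ be an integer, and put $t=m^{-1/8}/4$. Then either $\mathbb P(V\ge m^2)\le2e^{-\sqrt m/256}$, or there are an integer $n\in[(1-2/m)K,K]$ and an increasing set $A\subseteq\mathbb R^n$ with
$$\gamma_M(A)\le\frac{\alpha}{1-t},\qquad \mathbb P(V\ge m^2)\le\frac{Q^n(A)}{(1-t)^2}.$$
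If $D$ is symmetric, $A$ can be taken symmetric.

The second step bounds $Q^n(A)$. Without symmetry, the extremal event depends on one coordinate. Part 1 below is a standard consequence of Gaussian isoperimetry.

**Lemma 4.2.** Let $A\subseteq\mathbb R^n$ be increasing.

1. If $\gamma_M(A)\le b$ and $a\le M$, then $\gamma_a(A)\le\bar\Phi(z_b+M-a)$.
2. Fix $\alpha$ and $\theta>0$, and let $\delta\to\infty$. If $\gamma_M(A)\le\alpha+\delta^{-2}$, then $Q^n(A)\le(\frac12+o(1))\eta$, uniformly in $n$ and $A$.

Symmetric increasing events respond much faster to a shift. This is the sharp threshold phenomenon of Friedgut and Kalai (1996). For Gaussian shifts, Keller, Mossel and Sen (2012) obtained a threshold width of order $1/\sqrt{\log n}$ under transitive symmetry, with an unspecified constant. Our exponents require the exact rate of decay. Under full symmetry, we show that the event is essentially contained in an exceedance of the maximum. Put
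$$w=e^{-\delta u-\delta^2/2}.$$

**Lemma 4.3.** Let $\lambda>0$ and $0<b<1-e^{-\lambda}$. There are constants $C$ and $K_*$, depending only on $\alpha,\lambda,b$, with the following property. Suppose $K\ge K_*$, $K/2\le n\le K$ and $\delta\le u$. Then every symmetric increasing set $A\subseteq\mathbb R^n$ with $\gamma_M(A)\le b$ satisfies
$$A\subseteq\Big\{\max_i x_i>M+z_{\lambda/n}\Big\}\cup A',$$
where $A'$ is increasing and $\gamma_\theta(A')\le C(w^{1.1}+1/K)$.

The last step turns bounds on false rejections into a bound on true ones. Let $K_1=\sum_kh_k$.

**Lemma 4.4.** For every policy $D$, every $v\in\mathbb R$ and every integer $L\ge1$,
$$\Pi(D)\le\tfrac K2\bar\Phi(v-\theta)+(1+g(v))\,\mathbb E\min(V,L)+\mathbb E\big[K_1\mathbb I(V\ge L)\big].$$

The four lemmas are proved in §§ S1.2–S1.5.

## 5 Summary and Discussion

For the two-group objective, the alternatives need not be very extreme. Once they include an effect that Šidák's test detects with probability $\alpha$, a bound on the effects is worth at most a constant factor, and so is dropping symmetry. The effects in the simulations of KHR are well above this level. These statements compare optimal values, and they do not say how close BU is to the optimum of its class.

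Below the critical bound, the optimal value changes order. We do not recommend the policies in (3). Their asymptotic optimality in the regimes of Theorem 3.2 shows that monotonicity and FWER control alone do not make expected discoveries a sensible objective. An analyst with many small effects should either keep effects of size $M_c$ in the constraints, even if they are implausible, or constrain $\mathbb E_\mu V$ directly.

We have not tried to make the constant in Theorem 3.1 small. We do not know the limit of $\Pi_M/K$ for fixed $M$, or whether $\kappa/\alpha$ can be replaced by one in Proposition 2.1 and Theorem 3.2. Dependent statistics and other objectives are not covered.

## References

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Dubey, P. and Huo, X. (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.

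Erdős, P. and Kleitman, D. J. (1968). On coloring graphs to maximize the proportion of multicolored $k$-edges. *J. Combin. Theory* 5, 164–169.

Finner, H. and Gontscharuk, V. (2009). Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. *J. R. Stat. Soc. B* 71, 1031–1048.

Friedgut, E. and Kalai, G. (1996). Every monotone graph property has a sharp threshold. *Proc. Amer. Math. Soc.* 124, 2993–3002.

Guo, W. (2009). A note on adaptive Bonferroni and Holm procedures under dependence. *Biometrika* 96, 1012–1018.

Heller, R., Krieger, A. and Rosset, S. (2023). Optimal multiple testing and design in clinical trials. *Biometrics* 79, 1908–1919. Section numbers refer to arXiv:2104.01346.

Karmakar, R., Heller, R. and Rosset, S. (2025). The bottom-up approach for powerful testing with FWER control. arXiv:2511.13624.

Keller, N., Mossel, E. and Sen, A. (2012). Geometric influences. *Ann. Probab.* 40, 1135–1166.

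Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. *Ann. Statist.* 33, 1084–1108.

Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *J. R. Stat. Soc. B* 84, 1105–1128.

Spjøtvoll, E. (1972). On the optimality of some multiple comparison procedures. *Ann. Math. Statist.* 43, 398–411.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* 9, 9–18.

# Supplementary material

## S1 Proofs

Unless stated otherwise, $C$ denotes a constant that depends only on $\alpha$ and may change between lines. Let $\lambda_0=-\log(1-\alpha)<1/2$. Then $\alpha\le K\alpha_K\le\lambda_0$, $K\alpha_K\to\lambda_0$, and $\beta\ge\alpha_K\ge\alpha/K$. We use $z_t\sim\sqrt{2\log(1/t)}$ as $t\to0$, so that $u\sim\sqrt{2\log K}$.

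Integrating the standard hazard bounds $x\le\varphi(x)/\bar\Phi(x)\le1+\max(x,0)$ gives, for $d\ge0$,
$$\bar\Phi(x+d)\le e^{-dx-d^2/2}\,\bar\Phi(x)\qquad(x\in\mathbb R),\tag{S1}$$
$$\bar\Phi(x-d)\le e^{d(1+x)}\,\bar\Phi(x)\qquad(x\ge0),\tag{S2}$$
and also
$$\alpha e^{-\delta}w\le\eta_{\rm sym}\le\lambda_0w.\tag{S3}$$

### S1.1 Proof of Proposition 2.1

**Part 1.** Let $S$ be a set of true nulls. Apply FWER control with mean $0$ on $S$ and mean $c$ elsewhere, and let $c\to\infty$. Monotone convergence shows that the test $\phi_S$ in (1) has level $\alpha$. By monotonicity, a rejection in $S$ implies $\phi_S=1$.

Tests on disjoint sets are independent. So for any partition of the true nulls into $j$ blocks, the probability that every block contains a rejection is at most $\alpha^j$.

We now choose the partition at random, a device due to Erdős and Kleitman (1968). Assign each true null independently to a uniformly chosen block. When $V\ge j$, the first $j$ false rejections fall in distinct blocks with probability $j!/j^j$. Hence $(j!/j^j)\,\mathbb P_\mu(V\ge j)\le\alpha^j$. Summing the resulting bounds over $j$ gives $\mathbb E_\mu V\le\kappa$.

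**Part 2.** Regard $D$ as a function of the $p$-values, and let $T_k=\int_0^1D_k\,dp_k$. This is a non-increasing function of the other $p$-values, and $D_k=\mathbb I(p_k\le T_k)$ unless $p_k=T_k$. Given the other $p$-values, hypothesis $k$ is rejected with probability $T_k$ if $\mu_k=0$, and with probability $G(T_k)$ if $\mu_k=\theta$. Therefore
$$\tfrac12\sum_k\mathbb ET_k=\mathbb EV\le\kappa,\qquad \Pi(D)=\tfrac12\sum_k\mathbb E\,G(T_k).$$
Jensen's inequality gives the first claim.

For the second, let $N$ be the random set of true nulls and let $k$ be a uniformly chosen false null. Given $N'=N\cup\{k\}$, the index $k$ is uniform on $N'$. The law of $T_k$ does not change when $\mu_k$ is set to zero. Part 1, applied with null set $N'$, shows that $T_k$ has mean at most $\kappa/(K_0+1)$. Apply Jensen's inequality again.

**Part 3.** Each of the $K!$ relabelings of $D$ belongs to $\mathcal D_\infty$ and has power $\Pi(D)$. Let $\bar T_k$ be the average of their thresholds for hypothesis $k$, and put $\bar D_k=\mathbb I\{p_k\le(\alpha/\kappa)\bar T_k\}$. This policy is monotone and symmetric. By part 1, its expected number of false rejections is at most $\alpha$ at every $\mu$, so it controls the FWER. Since $G$ is concave and $G(0)=0$, the formula for $\Pi$ above gives $\Pi(\bar D)\ge(\alpha/\kappa)\Pi(D)$. ∎

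### S1.2 Proof of Lemma 4.1

For $S\subseteq[K]$, let $W_S=(h_k,X_k)_{k\in S}$ and $n=K-|S|$. Define
$$A(W_S)=\{x\in\mathbb R^{n}:\ D_k(X_S,x)=1\text{ for some }k\in S\text{ with }h_k=0\}.$$
This set is increasing, and it is symmetric when $D$ is. It satisfies
$$\mathbb P(\text{a false rejection in }S\mid W_S)=Q^n(A(W_S)),\qquad \mathbb E\,\gamma_M(A(W_S))\le\alpha.\tag{S4}$$
The inequality is FWER control with means $\theta h_k$ on $S$ and $M$ elsewhere, averaged over $h_S$.

Assign the $K$ indices independently and uniformly to $m$ blocks. When $V\ge m^2$, some block contains no false rejection with probability at most $m(1-1/m)^{m^2}\le me^{-m}\le t$. So there is a fixed partition $S_1,\dots,S_m$ for which the event $F$, that every block contains a false rejection, has probability
$$\varepsilon\ge(1-t)\,\mathbb P(V\ge m^2).$$
If $\varepsilon\le e^{-mt^4}=e^{-\sqrt m/256}$, the first alternative holds. Suppose otherwise.

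Let $Y_i=\mathbb P(F\mid W_{S_i})/\varepsilon$. This is the density of the law of $W_{S_i}$ given $F$, relative to its unconditional law. The $W_{S_i}$ are independent, and relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence
$$\sum_{i=1}^m\mathbb E[Y_i\log Y_i]\le\log(1/\varepsilon)<mt^4.$$
All terms are non-negative, and more than $m/2$ blocks have at most $2K/m$ elements. So one such block $S$, with density $Y$, satisfies $\mathbb E[Y\log Y]\le2t^4$. Pinsker's inequality gives $\mathbb E(1-Y)_+\le t^2$, and therefore $\mathbb P(Y\ge1-t)\ge1-t$.

By (S4), the conditional mean of $\gamma_M(A(W_S))$ given $\{Y\ge1-t\}$ is at most $\alpha/(1-t)$. On that event, almost surely,
$$Q^n(A(W_S))\ge\mathbb P(F\mid W_S)=\varepsilon Y\ge(1-t)^2\,\mathbb P(V\ge m^2).$$
Some value of $W_S$ therefore gives the required set. ∎

### S1.3 Proof of Lemma 4.2

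**Part 1.** The Gaussian isoperimetric inequality (Borell 1975; Sudakov and Tsirelson 1978) states that if a set has standard Gaussian measure $\bar\Phi(z)$, then its Euclidean $d$-neighborhood has measure at least $\bar\Phi(z-d)$. Since $A$ is increasing, $A-d\mathbf 1$ contains the open $d$-neighborhood of $A$. Take $d=M-a$, the case $d=0$ being trivial. If $\gamma_a(A)=\bar\Phi(z)$, then $b\ge\gamma_M(A)=\gamma_a(A-d\mathbf 1)\ge\bar\Phi(z-d)$. Thus $z\ge z_b+d$.

**Part 2.** Fix $\alpha'\in(\alpha,1)$ with $z_{\alpha'}+\theta>z_\alpha$, and fix $b\in(\alpha/\alpha',1)$. For $H\subseteq[n]$, let $P_H$ be the normal law with mean $\theta$ on $H$ and mean $0$ elsewhere. Let $f_H(x_H)$ be the $\gamma_M$-measure of the section $\{x_{H^c}:x\in A\}$. The function $f_H$ is non-decreasing, so
$$E_H=\{x:\ f_H(x_H)>1-\delta^{-2}\}$$
is an increasing event that depends only on $x_H$.

By part 1, $P_H(A\mid x_H)\le\bar\Phi(z_{f_H(x_H)}+M)$. For large $\delta$, Markov's inequality gives $\gamma_M(f_H>\alpha')\le b$, and so $\gamma_\theta(f_H>\alpha')\le\bar\Phi(z_b+\delta)$. Splitting according to the value of $f_H$,
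$$P_H(A)\le\gamma_\theta(E_H)+\bar\Phi(z_{\alpha'}+\theta+\delta)+\bar\Phi(z_b+\delta)\,\bar\Phi(M-z_{\delta^{-2}}).$$
The second term is $o(\eta)$ by (S1). The third is $e^{-(1+o(1))\delta^2}$, which is $o(\eta)$ because $\eta=e^{-(1/2+o(1))\delta^2}$.

Next, $\gamma_M(E_H\setminus A)\le\delta^{-2}$, and likewise for $H^c$. Hence $\gamma_M(E_H\cup E_{H^c})\le\alpha+3\delta^{-2}$. Part 1 and (S2) give
$$\gamma_\theta(E_H\cup E_{H^c})\le\bar\Phi\big(z_\alpha+\delta-O(\delta^{-2})\big)=(1+o(1))\eta.$$
The two events are independent, so their intersection has $\gamma_\theta$-measure $O(\eta^2)$. It follows that $P_H(A)+P_{H^c}(A)\le(1+o(1))\eta$, uniformly in $H$, $n$ and $A$. The claim follows because $Q^n$ is the average of $P_H$ over all $H$. ∎

### S1.4 Proof of Lemma 4.3

Let $U_{(1)}\le\dots\le U_{(n)}$ be uniform order statistics. We use three bounds:

- (a) $\mathbb P(U_{(j)}\le s)\le\binom njs^j\le(ens/j)^j$.
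- (b) $\mathbb P(U_{(j)}>s)\le e^{-ns/8}$ when $ns\ge2j$, by Chernoff's bound.
- (c) $\mathbb P(\max_j|U_{(j)}-j/n|>s)\le2e^{-2ns^2}$ (Massart 1990).

We may assume $w\le w_0$ for a small constant $w_0=w_0(\lambda,b)$, since otherwise $A'=\mathbb R^n$ will do. As $\delta\le u$, we have $w\ge e^{-3\delta u/2}$. So we may also assume $\delta\ge1/u$.

**A typical point outside $A$.** Draw $y$ from $\gamma_M$, and write its $j$th largest coordinate as $M+z_{q_j}$. Then $q_1\le\dots\le q_n$ are uniform order statistics. The event $\{y\notin A,\ q_1\le\lambda/n\}$ has probability at least $1-b-e^{-\lambda}>0$. By (a)–(c) and a union bound, there is a constant $B=B(\lambda,b)\ge2$ such that some $y$ in this event also satisfies, for all $j$,
$$q_j\le\frac{Bj}{n},\qquad 1-q_{n+1-j}\ge\frac{j}{Bn},\qquad q_j\le\frac jn+\frac B{\sqrt n}.$$

Fix this $y$, and let $x\in A$. For some $j$, the $j$th largest coordinate of $x$ exceeds that of $y$. Otherwise $y$ would belong to $A$, because $A$ is symmetric and increasing. The case $j=1$ implies $\max_ix_i>M+z_{\lambda/n}$. Let $A'$ be the union of the cases $j\ge2$. It is increasing, and
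$$\gamma_\theta(A')=\mathbb P\big(U_{(j)}<r(q_j)\text{ for some }j\ge2\big),\qquad r(q)=\bar\Phi(z_q+\delta).$$
The function $r$ is increasing. For large $K$ we have $z_{Bn^{-1/3}}\ge0.55u$, because $0.55<1/\sqrt3$. We consider three ranges of $j$.

**The range $2\le j\le n^{2/3}$.** By (S1), $r(q_j)\le r(Bj/n)\le(Bj/n)w^{0.55}$. By (a), for small $w_0$ this range contributes at most
$$\sum_{j\ge2}(eBw^{0.55})^j\le2e^2B^2w^{1.1}.$$

**The range $j=n+1-i$ with $1\le i\le n^{2/3}$.** Put $s=i/(Bn)$, so that $z_s-\delta/4\ge u/4$. By (S1),
$$1-r(q_j)\ge\bar\Phi(z_s-\delta)\ge\bar\Phi(z_s-\delta/4)\ge s\,e^{\delta u/16}\ge s\,w^{-1/24}.$$
The variable $1-U_{(j)}$ has the law of $U_{(i)}$. By (b), for small $w_0$ this range contributes at most
$$\sum_{i\ge1}\exp\{-i\,w^{-1/24}/(8B)\}\le w^{1.1}.$$

**The remaining $j$.** Put $s=j/n+B/\sqrt n$. For large $K$, $s$ lies in $[n^{-1/3},\,1-n^{-1/3}/2]$. Hence $\varphi\ge n^{-1/3-o(1)}$ on $[z_s,z_s+1/u]$, uniformly in $j$. Since $\delta\ge1/u$, for large $K$,
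$$s-r(s)=\int_{z_s}^{z_s+\delta}\varphi(x)\,dx\ge2n^{-2/5}.$$
Thus $r(q_j)\le r(s)\le j/n-n^{-2/5}$. By (c), this range contributes at most $2\exp(-2n^{1/5})\le1/K$.

Adding the three contributions proves the lemma. ∎

### S1.5 Proof of Lemma 4.4

Let $R=\sum_kD_k\,\mathbb I(X_k\le v)$. The number of true rejections is at most
$$\sum_kh_k\mathbb I(X_k>v)+R\,\mathbb I(V<L)+K_1\mathbb I(V\ge L).$$
The first term has mean $\frac K2\bar\Phi(v-\theta)$.

Given $X$, the decisions are fixed and the $h_k$ are independent, with $\mathbb P(h_k=0\mid X)=1/(1+g(X_k))$. Let $V_{-k}\le V$ count the false rejections other than $k$. Then
$$\mathbb E[V\,\mathbb I(V\le L)\mid X]=\sum_k\frac{D_k}{1+g(X_k)}\,\mathbb P(V_{-k}<L\mid X)\ge\frac{R}{1+g(v)}\,\mathbb P(V<L\mid X).$$
So the second term has mean at most $(1+g(v))\,\mathbb E\min(V,L)$. ∎

### S1.6 Proof of Theorem 3.1

**Lower bounds.** Šidák's policy $D_k=\mathbb I(x_k>u)$ belongs to $\mathcal D_\infty^{\rm sym}$ and has power $K\beta/2$. Counting only exceedances by false nulls,
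$$\Pi(D^{\rm one})\ge\frac{K\eta}{4},\qquad \Pi(D^{\max})\ge\frac K2\Big\{1-\Big(1-\frac{\eta_{\rm sym}}{2K}\Big)^K\Big\}\ge\frac{K\eta_{\rm sym}}4\Big(1-\frac{\eta_{\rm sym}}4\Big).\tag{S5}$$
The last expression is at least $K\eta_{\rm sym}/5$, since $\eta_{\rm sym}<1/2$. Both lower bounds now follow from $\max(x/2,y/5)\ge(x+y)/7$.

**Upper bounds.** It suffices to treat finite $M$, because $\mathcal D_\infty\subseteq\mathcal D_M$ and we may let $M\to\infty$. Put $\xi=\eta$ for $D\in\mathcal D_M$, and $\xi=\eta_{\rm sym}+1/K$ for $D\in\mathcal D_M^{\rm sym}$. We first show that
$$\mathbb P(V\ge j)\le C(j^{-2}+\xi)\qquad\text{for all }j\ge1.\tag{S6}$$
This is trivial for $j<16$. Otherwise take $m=\lfloor\sqrt j\rfloor$ in Lemma 4.1. It remains to show that the set $A$ in that lemma satisfies $Q^n(A)\le C(m^{-4}+\xi)$. Note that $\alpha/(1-t)<1/2$ and $n\ge K/2$.

*General policies.* There is $c=c(\alpha)$ with $z_{\alpha/(1-t)}\ge z_\alpha-ct$. By Lemma 4.2(1),
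$$Q^n(A)\le\gamma_\theta(A)\le\bar\Phi(z_\alpha+\delta-ct).$$
If $\delta\le1/t$, this is at most $C\eta$ by (S2). If $\delta>1/t$, it is at most $\bar\Phi(4m^{1/8}-c)\le Cm^{-4}$.

*Symmetric policies.* As $\xi\ge1/K$, we may assume that $K$ is large. We may also assume $\delta\le u$. Indeed, lowering $M$ to $\theta+u$ enlarges the class of policies, and by (S3) it gives $\eta_{\rm sym}\le K^{-3+o(1)}$.

Fix $\lambda\ge\lambda_0$ and put $d=u-z_{\lambda/n}\ge0$. For large $K$ we have $z_{\lambda/n}\ge u/2$, so (S1) gives $e^{du/2}\le\lambda/(n\alpha_K)$. By (S2),
$$n\,\bar\Phi(z_{\lambda/n}+\delta)\le e^{3du}\,\eta_{\rm sym}\le\Big(\frac{\lambda}{n\alpha_K}\Big)^6\eta_{\rm sym}.$$
By (S1), $\bar\Phi(z_{\lambda/n}+M)\le e^{-\theta u/2}\,\bar\Phi(z_{\lambda/n}+\delta)$. For $u\ge20$ we have $e^{-\delta}\ge w^{0.05}$, so (S3) gives $w^{1.05}\le\eta_{\rm sym}/\alpha$.

Now suppose $\gamma_M(A)\le b<1-e^{-\lambda}$. Lemma 4.3 and a union bound over the coordinates give
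$$Q^n(A)\le\frac{1+e^{-\theta u/2}}{2}\Big(\frac{\lambda}{n\alpha_K}\Big)^6\eta_{\rm sym}+C'\big(w^{0.05}\eta_{\rm sym}+1/K\big),\tag{S7}$$
where $C'$ depends only on $\alpha,\lambda,b$. With $\lambda=1$ and $b=1/2$, the right side is at most $C\xi$. This proves (S6).

*From (S6) to power.* In both cases set
$$m_*=\max\{4,\lceil\xi^{-1/4}\rceil\},\qquad L=m_*^2.\tag{S8}$$
Then $L^{-2}\le\xi$ and $L\xi\le C\sqrt\xi\le C$. By (S6), $\mathbb P(V\ge L)\le C\xi$ and $\mathbb E\min(V,L)\le C(1+L\xi)\le C$.

Also $\beta=\int_u^\infty g\varphi\ge g(u)\alpha_K$ and $\beta\ge\alpha_K$, so $1+g(u)\le2K\beta/\alpha$. Lemma 4.4 with $v=u$ now gives
$$\Pi(D)\le CK\beta+\mathbb E[K_1\mathbb I(V\ge L)]\le CK(\beta+\xi).\tag{S9}$$
Since $1/K\le\beta/\alpha$, both upper bounds follow. ∎

### S1.7 Proof of Theorem 3.2

We keep the notation $\xi,m_*,L$ of § S1.6. All estimates are uniform over the relevant class of policies.

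**Parts 1 and 2.** By Hoeffding's inequality, $\mathbb P(K_1>K/2+K^{2/3})\le e^{-2K^{1/3}}$. Since $K\beta\ge\alpha$, the first inequality in (S9) gives
$$\Pi(D)\le CK\beta+(\tfrac12+o(1))K\,\mathbb P(V\ge L).$$
In both parts $\beta=o(\xi)$ and $\xi\to0$. In part 2 this uses (S3), and there also $\xi\sim\eta_{\rm sym}$. In view of (S5), it suffices to prove
$$\mathbb P(V\ge L)\le(\tfrac12+o(1))\xi.$$
Apply Lemma 4.1 with $m=m_*\to\infty$. Its first alternative gives a probability $o(m_*^{-4})=o(\xi)$. In its second alternative $t\to0$ and $n/K\to1$, and we need only bound $Q^n(A)$.

In part 1, $t\le\eta^{1/32}=o(\delta^{-2})$. So Lemma 4.2(2) applies and gives $Q^n(A)\le(\frac12+o(1))\eta$.

In part 2, $w\to0$. Also $\delta\le u$ eventually, since $\eta_{\rm sym}/\beta\to\infty$. Fix $\lambda>\lambda_0$ and $b\in(\alpha,1-e^{-\lambda})$. Then $\gamma_M(A)\le b$ eventually, and (S7) gives
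$$Q^n(A)\le\{\tfrac12(\lambda/\lambda_0)^6+o(1)\}\,\eta_{\rm sym}.$$
Let $\lambda\downarrow\lambda_0$.

**Part 3, upper bound.** Here $\beta=K^{-1+o(1)}$, so either hypothesis forces $\delta\to\infty$. For the symmetric case this follows from (S3).

For every fixed $s>0$, (S1) shows that $z_{s/K}-u\to0$. Together with $\bar\Phi(x)\sim\varphi(x)/x$, this gives
$$g(z_{s/K})\sim g(u)\to\infty,\qquad KG(s/K)\sim s\,g(u),\qquad K\beta\sim\lambda_0\,g(u).\tag{S10}$$
In particular, $K\xi=o(g(u))$ and $L\xi\to0$.

Fix $j\ge1$ and $s\in(0,1)$, and consider any partition of $[K]$ into $j$ blocks. For a block $S$, let $F_S=\{\gamma_M(A(W_S))>1-s\}$, in the notation of § S1.2. These events are independent. By (S4), each has probability at most $\alpha/(1-s)$. Outside $F_S$, Lemma 4.2(1) bounds the conditional probability of a false rejection in $S$ by $\bar\Phi(\delta-z_s)$. Averaging over a random partition, as in § S1.1,
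$$\frac{j!}{j^j}\,\mathbb P(V\ge j)\le\Big(\frac{\alpha}{1-s}\Big)^j+j\,\bar\Phi(\delta-z_s).$$
Letting $K\to\infty$ and then $s\to0$, we get $\limsup\mathbb P(V\ge j)\le(j\alpha)^j/j!$.

By (S6), $\sum_{J<j\le L}\mathbb P(V\ge j)\le C(1/J+L\xi)$ for every $J\ge1$. Hence $\limsup\mathbb E\min(V,L)\le\kappa$. Lemma 4.4 with $v=z_{s/K}$, together with (S10) and $\mathbb P(V\ge L)\le C\xi$, gives
$$\Pi(D)\le(s/2+\kappa+o(1))\,g(u).$$
Since $s$ is arbitrary, the optimal power in the relevant class is at most $(\kappa+o(1))g(u)$.

**Part 3, lower bound on $\Pi_\infty^{\rm sym}$.** We use a plug-in Bonferroni policy of the type studied by Finner and Gontscharuk (2009) and Guo (2009). Fix $s\in(0,1)$. Let $N_k=\#\{i\ne k:p_i>1-s\}$, and reject hypothesis $k$ when $p_k\le\alpha s/(1+N_k)$. This policy is monotone and symmetric.

Suppose there are $K_0\ge1$ true nulls. For a true null $k$, the count $N_k$ is at least a $\mathrm{Bin}(K_0-1,s)$ variable, so $\mathbb E_\mu(1+N_k)^{-1}\le1/(K_0s)$. Thus $\mathbb E_\mu V\le\alpha$, and the policy belongs to $\mathcal D_\infty^{\rm sym}$.

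In the two-group model, $N_k/K$ converges in probability to $s(1+\epsilon_s)/2$, where $\epsilon_s=\bar\Phi(z_s+\theta)/s$. So the threshold for $p_k$ exceeds $2\alpha/\{K(1+2\epsilon_s)\}$ with probability tending to one. It is independent of $(h_k,p_k)$. By (S10), the power is at least $(1+o(1))\,\alpha g(u)/(1+2\epsilon_s)$.

Finally, $\epsilon_s\to0$ as $s\to0$ by (S1). Hence $\Pi_\infty^{\rm sym}\ge(\alpha-o(1))g(u)$, which completes part 3. ∎

### S1.8 Proofs of Corollaries 3.3 and 3.4

**Corollary 3.3.** By Theorem 3.1, $\Pi_M/\Pi_\infty$ is within constant factors of $1+\eta/\beta$. Put $x=u-\theta$ and $d=M-M_c$, so that $\eta/\beta=\bar\Phi(x+d)/\bar\Phi(x)$. This ratio is at most one when $d\ge0$, which proves the first statement.

For fixed $\theta$ we have $x\sim\sqrt{2\log K}$. For large $K$, (S1) and (S2) give $\eta/\beta\le e^{-dx}$ when $d\ge0$, and
$$e^{\min(|d|,1)(x-1)}\le\eta/\beta\le e^{|d|(1+x)}\qquad\text{when }d<0.$$
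Items 1 and 2 follow. Item 3 follows from Theorem 3.2(3), or from Proposition 2.1(3) when $M=\infty$.

**Corollary 3.4.** For fixed $\theta$ and $M=(\rho+o(1))\sqrt{2\log K}$,
$$K\beta=K^{o(1)},\qquad K\eta=K^{1-\rho^2+o(1)},\qquad K\eta_{\rm sym}=K^{2-(1+\rho)^2+o(1)}.$$
Theorem 3.1 gives the table. The choice $\rho=\sqrt2-1$ gives the lower bound on the supremum.

For the upper bound, Theorem 3.1 and $\beta\ge\alpha/K$ show that, for all $\theta$ and $M$,
$$\Pi_M/\Pi_M^{\rm sym}\le C\big(1+\min\{K\eta,\ \eta/\eta_{\rm sym}\}\big),$$
where the minimum is read as zero when $M=\infty$. We have $\eta\le e^{-\delta^2/2}$ and $u^2\sim2\log K$. If $\delta\ge(\sqrt2-1)u$, then
$$K\eta\le K^{1-(\sqrt2-1)^2+o(1)}=K^{2\sqrt2-2+o(1)}.$$
If $\delta<(\sqrt2-1)u$, then (S3) gives
$$\eta/\eta_{\rm sym}\le e^{\delta(u+1)}/\alpha\le K^{2\sqrt2-2+o(1)}.$$
Both bounds are uniform in $\theta$ and $M$. ∎
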